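\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Gaussian Copula Inference for Nonignorable Missing Data Without Auxiliary Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman, Reiter and Kowal model study variables and missingness indicators jointly with a Gaussian copula. Their main theorem gives posterior consistency for the copula correlation when an interior quantile of every study variable is known from an outside source. We show that this information is almost never needed. With continuous marginals, an incomplete variable requires an auxiliary quantile if and only if its two latent coordinates are independent of all the others. The marginals may be completely unknown, and no instrument, shadow variable or fully observed covariate is assumed. An absolute constant number of bins per variable is enough, and five bins are enough for almost every choice of cut points. We prove that the hybrid quantile likelihood posterior contracts at a polynomial rate at every parameter so identified. It satisfies a Bernstein--von Mises theorem at almost every parameter without auxiliary quantiles, and at every parameter with them. The rank likelihood posterior is also consistent, although the missingness is nonignorable.
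\end{abstract}

\noindent{\it Keywords:} Bayesian inference; identification; MNAR; posterior consistency; rank likelihood

\section{Introduction}

When the chance that a value is missing depends on the value itself, the observed values give a distorted picture of its marginal distribution. Feldman, Reiter and Kowal (2024), hereafter FRK, address this by placing the study variables and their missingness indicators in one Gaussian copula, with unrestricted correlation matrix $C$ and unspecified marginals. To undo the distortion they import marginal quantiles from an external source, in the tradition of additive nonignorable models (Hirano et al., 2001; Sadinle and Reiter, 2019).

Their main result, Theorem 2, concerns the extended quantile likelihood (EQL). It states that the posterior for $C$ is consistent if the support bounds and at least one interior quantile are known for every study variable. Its proof uses Doob's theorem, so it covers prior-almost every $C$ and gives no rate. For imputation FRK recommend a refinement, the extended hybrid quantile likelihood (EHQL), which adds cut points whose cumulative probabilities are unknown. They support this refinement by simulation.

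Other routes to identification also require something extra. Heckman (1979) and Miao, Ding and Geng (2016) give the outcome a normal or related parametric law. Arellano and Bonhomme (2017) and Chernozhukov, Fern\'andez-Val and Luo (2018) leave that law unspecified but use an exclusion restriction. Shadow variable methods impose a conditional independence (d'Haultf{\oe}uille, 2010; Li et al., 2023). Kim and Lee (2025) avoid exclusions and identify regression slopes, using a linear outcome equation, a continuous covariate and nonlinear selection. Theory for the rank likelihood of Hoff (2007) has concerned complete or ignorably missing data (Murray et al., 2013; Hoff, Niu and Wellner, 2014; Feldman and Kowal, 2024; Feldman and Gu, 2026). We know of no earlier result that identifies the model of FRK without auxiliary information.

Here we remove the auxiliary quantiles from FRK's theorem. Call a variable \emph{isolated} if the latent Gaussian coordinates behind its value and its missingness are uncorrelated with those of every other variable. For an isolated variable, the data say nothing about the correlation between value and missingness. We prove that, given enough bins, this is the only obstruction. The result holds at every nonsingular $C$, so it covers sparse correlation matrices and data that happen to be missing completely at random. We then obtain consistency, contraction rates and a Bernstein--von Mises theorem for the EHQL, jointly for $C$ and for FRK's estimates of the marginals. Under FRK's own assumption, our results replace consistency at prior-almost every parameter by root-$n$ asymptotic normality at every parameter.

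The main difficulty is that an unknown marginal can absorb any change in the correlation between a value and its missingness. We show that it cannot also absorb the effect on a second variable. If it did, two pairs of entire functions would parametrize the same complex curve. A factorization argument in the spirit of Eremenko and Rubel (1996) shows that this curve is the graph of an entire function, and Gaussian tail estimates then force the two variables to be independent.

Section 2 sets up the model and states the identification theorem. Section 3 gives the posterior limit theorems, and Section 4 discusses limitations. All proofs are in the supplement that follows the references.

\section{Gaussian Copula with Binned, Incomplete Data}

There are $p$ study variables, and those with index in $J\subseteq\{1,\dots,p\}$ are subject to missingness. Each of $n$ independent individuals has a latent vector $((Z_j)_{j\le p},(W_j)_{j\in J})\sim\mathcal N(0,C)$, and
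\begin{equation}\label{model}
Y_j=F_j^{-1}\{\Phi(Z_j)\},\qquad R_j=1\{W_j>t_j\}.
\end{equation}
For $j\notin J$ we set $R_j=0$. We observe every $R_j$, and we observe $Y_j$ when $R_j=0$. The intercept $\alpha_{r_j}$ of FRK is $-t_j$. The parameter $\theta=(C,t)$ ranges over the set $\Theta$ in which $C$ is a nonsingular correlation matrix and $t\in\R^J$. Write $V_j=(Z_j,W_j)$ and $\rho_j=\Cov(Z_j,W_j)$ for $j\in J$, and $V_j=Z_j$ otherwise. Variable $j$ is \emph{isolated} if $\Cov(V_j,V_k)=0$ for all $k\ne j$.

\subsection{Cut Points and Auxiliary Quantiles}

Variable $j$ is binned at $s_j\ge1$ fixed cut points $y_j^q$ with $0<F_j(y_j^1)<\dots<F_j(y_j^{s_j})<1$. Apart from this, $F_j$ is arbitrary and may be discrete. Put $c_j^q=\Phi^{-1}\{F_j(y_j^q)\}$, so that $Y_j\le y_j^q$ exactly when $Z_j\le c_j^q$. An auxiliary quantile is a cut point whose threshold $c_j^q$ is known. A variable $j\in J$ is \emph{anchored} if it has an auxiliary quantile, and \emph{unanchored} otherwise. Support bounds play no role.

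Let $c$ collect the unknown thresholds. Then $\xi=(\theta,c)$ ranges over an open convex set $\Xi$, in which the thresholds of each variable are strictly increasing. Let $\bar\Xi$ be its compactification, in which $C$ may be singular and the thresholds, including $t$, may be tied or infinite.

Each individual falls in one of $M$ cells, which record for every variable either its bin or the fact that it is missing. The vector $\bpi(\xi)=(\pi_1(\xi),\dots,\pi_M(\xi))$ of cell probabilities is continuous on $\bar\Xi$, and it is positive and real analytic on $\Xi$. We call the true value $\xi_0=(\theta_0,c_0)\in\Xi$ \emph{identified} if
\[
\bpi(\xi)\ne\bpi(\xi_0)\quad\text{for all }\xi\in\bar\Xi\setminus\{\xi_0\}.
\]
We include singular competitors because a prior with full support puts mass arbitrarily close to them.

\subsection{Identification Without Auxiliary Quantiles}

We say that $\theta_0$ satisfies \emph{condition (L)} if for each unanchored $j$ there is a $k\ne j$ for which one of the following holds:
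\begin{itemize}
\item[(L1)] $k\in J$ and $\Cov(V_j,W_k)\neq0$;
\item[(L2)] $k\notin J$ and $\Cov(V_j,Z_k)\ne0$;
\item[(L3)] $k\in J$, $s_k\ge2$ and $\Cov(V_j,Z_k)\ne0$.
\end{itemize}
When each variable in $J$ has at least two cut points, (L) says exactly that no unanchored variable is isolated. Under the assumption of FRK there are no unanchored variables, and (L) is vacuous.

\begin{theorem}\label{ident}
There is an absolute constant $K$ for which the following statements hold.
\begin{itemize}
\item[(a)] If $\theta_0$ satisfies (L) and $s_j\ge K$ for each unanchored $j$, then $\xi_0$ is identified.
\item[(b)] If $\theta_0$ satisfies (L) and $s_j\ge4$ for each unanchored $j$, then $\xi_0$ is identified for Lebesgue-almost every $c_0$.
\item[(c)] If an unanchored variable $j$ is isolated, then $\rho_j$ can be replaced by any number in $(-1,1)$, and $F_j$ by another distribution function, without changing the law of the observed data, binned or not.
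\end{itemize}
\end{theorem}

The constant $K$ does not depend on $p$, $\theta_0$, the marginals or the positions of the cut points. A continuous variable can always be given $K$ cut points, so for continuous marginals (a) and (c) give an exact answer: outside information is needed for the isolated variables in $J$ and for no others. The marginals are then identified as well, since the observable quantity $P(Y_j\le y,R_j=0)$ is a strictly increasing function of $F_j(y)$ determined by $(\rho_j,t_j)$. Part (b) applies to ordinal variables with as few as five levels.

\section{Posterior Inference Without Auxiliary Quantiles}

\subsection{Estimation of the Correlation and the Marginals}

Let $D_n$ be the set of latent samples that, for some admissible value of $c$, put every individual in its observed cell. Almost surely all bins are eventually occupied, and then $P_\theta(D_n)$ is the EHQL of FRK. It is their EQL when no threshold is unknown. Its definition does not require any threshold to be known.

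For each unknown $c_j^q$, let $c_j^{q*}$ be the largest latent value of $Z_j$ among individuals observed in the bin just below $y_j^q$. FRK use posterior draws of $\Phi(c_j^{q*})$ to estimate $F_j(y_j^q)$. For a prior $\Pi$ on $\Theta$, we therefore study the joint posterior
\[
\Pi_n(S)\propto\int P_\theta\{D_n,\ (\theta,c^*)\in S\}\,d\Pi(\theta),\qquad S\subseteq\Xi .
\]
Let $\hat\bpi$ be the vector of observed cell frequencies, and let $I(\xi)=\sum_m\nabla\pi_m\nabla\pi_m^{\top}/\pi_m$ be the Fisher information of the table.

\begin{theorem}\label{post}
Suppose that $\xi_0$ is identified, as it is under Theorem \ref{ident}(a) or (b). Statements (a)--(c) hold almost surely.
\begin{itemize}
\item[(a)] If $\theta_0$ is in the support of $\Pi$, then $\Pi_n(U)\to1$ for every neighborhood $U$ of $\xi_0$.
\item[(b)] If $\Pi$ has a positive continuous density near $\theta_0$, there are constants $B$ and $\kappa\ge1$ with
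\[
\Pi_n\bigl\{\|\xi-\xi_0\|\le B(\log n/n)^{1/(2\kappa)}\bigr\}\to1 .
\]
\item[(c)] If in addition $I_0=I(\xi_0)$ is nonsingular, then
\[
\bigl\|\Pi_n-\mathcal N(\hat\xi_n,n^{-1}I_0^{-1})\bigr\|_{\rm TV}\to0,\qquad
\hat\xi_n=\xi_0+I_0^{-1}\sum_m\hat\pi_m\nabla\log\pi_m(\xi_0).
\]
\end{itemize}
Moreover, $I(\xi)$ is nonsingular at every $\xi\in\Xi$ if no variable is unanchored. If $p\ge2$ and each unanchored variable has at least four cut points, then almost every $\xi\in\Xi$ is identified and has nonsingular $I(\xi)$.
\end{theorem}

Theorem 2 of FRK is the case of (a) in which every threshold is known. By the central limit theorem, $\sqrt n(\hat\xi_n-\xi_0)$ converges to $\mathcal N(0,I_0^{-1})$. Under (c), then, credible intervals for the entries of $C$ and for $F_j(y_j^q)$ have correct limiting coverage. An analyst who doubts an external quantile can treat its threshold as unknown and compare the published value with the resulting interval.

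\subsection{Results for the Rank Likelihood}

Suppose the marginals are continuous. Let $T_n$ consist of the missingness indicators and, for each variable, the ranks of its observed values. The law of $T_n$ depends only on $\theta$. Its likelihood is the rank likelihood of Hoff (2007), with the indicators treated as probit variables as in Feldman and Kowal (2022).

\begin{theorem}\label{rank}
Suppose that the marginals are continuous, no variable in $J$ is isolated under $\theta_0$, and $\theta_0$ is in the support of $\Pi$. Then $\Pi(U\mid T_n)\to1$ almost surely for every neighborhood $U$ of $\theta_0$.
\end{theorem}

FRK report biased rank likelihood estimates in their simulations, and attribute this to the fact that ranks do not locate the latent values. Their correlation matrices have no zero entries, so no variable is isolated. The bias they observe therefore does not reflect a lack of identification from ranks.

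\section{Concluding Remarks}

Without auxiliary quantiles, identification rests on the Gaussian form of the copula, and the information about $\rho_j$ can be small, for instance when variable $j$ is nearly isolated. Reliable external quantiles thus remain useful in practice. Our results are asymptotic. They concern exact posteriors and, in Theorem \ref{post}, cut points fixed in advance.

Three questions are left open. We prove that $K$ exists but do not compute it. We do not determine $\kappa$ at parameters with singular information. Finally, Theorem \ref{ident} does not settle the case of an unanchored variable whose only correlations are with the latent values $Z_k$ of incomplete binary variables.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arellano, M. and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica} 85.

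Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67.

Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Chernozhukov, V., Fern\'andez-Val, I. and Luo, S. (2018). Distribution regression with sample selection, with an application to wage decompositions in the UK. arXiv:1811.11603.

Cover, T. and Thomas, J. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

d'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} 154.

Eremenko, A. and Rubel, L. A. (1996). The arithmetic of entire functions under composition. \emph{Adv. Math.} 124, 334--354.

Feldman, J. and Gu, Y. (2026). Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

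Feldman, J. and Kowal, D. R. (2022). Bayesian data synthesis and the utility-risk trade-off for mixed epidemiological data. \emph{Ann. Appl. Stat.} 16.

Feldman, J. and Kowal, D. R. (2024). Nonparametric copula models for multivariate, mixed, and missing data. \emph{J. Mach. Learn. Res.} 25.

Feldman, J., Reiter, J. P. and Kowal, D. R. (2024). Gaussian copula models for nonignorable missing data using auxiliary marginal quantiles. arXiv:2406.03463.

Hashorva, E. and H\"usler, J. (2003). On multivariate Gaussian tails. \emph{Ann. Inst. Statist. Math.} 55.

Heckman, J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47.

Hirano, K., Imbens, G., Ridder, G. and Rubin, D. (2001). Combining panel data sets with attrition and refreshment samples. \emph{Econometrica} 69.

Hoff, P. (2007). Extending the rank likelihood for semiparametric copula estimation. \emph{Ann. Appl. Stat.} 1.

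Hoff, P., Niu, X. and Wellner, J. (2014). Information bounds for Gaussian copulas. \emph{Bernoulli} 20, 604--622.

Kim, D. and Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. \emph{Biometrics} 79.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{J. Amer. Statist. Assoc.} 111.

Murray, J., Dunson, D., Carin, L. and Lucas, J. (2013). Bayesian Gaussian copula factor models for mixed data. \emph{J. Amer. Statist. Assoc.} 108.

Ozawa, M. (1975). On certain criteria for the left-primeness of entire functions. \emph{K\=odai Math. Sem. Rep.} 26.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41.

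P\'olya, G. (1926). On an integral function of an integral function. \emph{J. London Math. Soc.} 1.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Sadinle, M. and Reiter, J. P. (2019). Sequentially additive nonignorable missing data modelling using auxiliary marginal information. \emph{Biometrika} 106.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4.

Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 189--211.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

Section A collects facts about Gaussian orthant probabilities. Sections B and C show that a second variable pins down $\rho_j$. Section D proves the three theorems.

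\section{Gaussian Orthant Probabilities}

Let $\Phi_d(x;\Sigma)$ be the distribution function of $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a possibly singular correlation matrix. It is jointly continuous in $(x,\Sigma)$. For nonsingular $\Sigma$ we have (Plackett, 1954)
\begin{equation}\label{plackett}
\begin{aligned}
\partial\Phi_d/\partial x_i&=\phi(x_i)\,P(X_l\le x_l,\ l\ne i\mid X_i=x_i)>0,\\
\partial\Phi_d/\partial\Sigma_{ij}&=\phi_2(x_i,x_j;\Sigma_{ij})\,P(X_l\le x_l,\ l\ne i,j\mid X_i=x_i,X_j=x_j)>0.
\end{aligned}
\end{equation}

\begin{lemma}\label{mono}
Let the correlation matrices $\Sigma,\tilde\Sigma$ agree except possibly in one off-diagonal entry and its transpose. If $\Phi_d(x;\Sigma)=\Phi_d(x;\tilde\Sigma)>0$ for some $x\in\R^d$, then $\Sigma=\tilde\Sigma$.
\end{lemma}

\begin{proof}
Suppose $\Sigma_{12}<\tilde\Sigma_{12}$. Given $X_3,\dots,X_d$, the pair $(X_1,X_2)$ has the same means and variances under both laws, and a larger covariance under $\tilde\Sigma$. The variances must therefore be positive. By \eqref{plackett} and continuity, $\Phi_2$ is strictly increasing in its correlation on $[-1,1]$. Integrating over the event $\{X_l\le x_l,\ l\ge3\}$, which has positive probability, gives a strict inequality.
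\end{proof}

\begin{lemma}\label{piece}
If $\Sigma$ is nonsingular, $\Phi_d(\cdot\,;\Sigma)$ extends to an entire function. In general, $z\mapsto\Phi_d(z,x_2,\dots,x_d;\Sigma)$ agrees with an entire function on each component of the complement of a finite set of break points. If $\ker\Sigma$ is spanned by one vector $\lambda$, there is at most one break point, and there is none if $\lambda_1=0$.
\end{lemma}

\begin{proof}
For nonsingular $\Sigma$, the integral $\int_{y\le0}\phi_d(x+y;\Sigma)\,dy$ converges locally uniformly in $x\in\C^d$. Now suppose $\lambda^\top X=0$ with $\lambda\ne0$, and put $x_1=z$. If $\lambda^\top x\le0$, then almost surely
\[
\prod_{\lambda_i>0}1\{X_i\le x_i\}\prod_{\lambda_i<0}\bigl(1-1\{X_i\le x_i\}\bigr)=0 .
\]
If $\lambda^\top x\ge0$, the same holds with $-\lambda$ in place of $\lambda$. Expand the product, multiply by the remaining indicators and take expectations. This writes $\Phi_d$ as an integer combination of orthant probabilities, each of which omits an index in the support of $\lambda$. The combination depends only on the sign of $\lambda^\top x$, so induction on $d$ proves the second claim. If $\lambda$ spans the kernel, all the new terms are nonsingular, which proves the third.
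\end{proof}

The next estimate is of a standard type; see Hashorva and H\"usler (2003).

\begin{lemma}\label{tail}
Let $\Sigma$ be nonsingular and $\alpha,\beta\in\R^d$. As $z\to\infty$,
\[
\log\Phi_d(\alpha+z\beta;\Sigma)=-q(z)-\ell\log z+O(1),
\]
where $\ell\in\{0,\dots,d\}$ and $q$ is a polynomial of degree at most two whose $z^2$ coefficient does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Let $x^*$ minimize $x^\top\Sigma^{-1}x$ over $x\le\beta$. Then $\lambda=-\Sigma^{-1}x^*\ge0$ and $\lambda_i(\beta_i-x_i^*)=0$. Put $q(z)=\frac12(\alpha+zx^*)^\top\Sigma^{-1}(\alpha+zx^*)$. The substitution $x=\alpha+zx^*-y$ shows that the probability is a constant times
\[
e^{-q(z)}\int_{y\ge-z(\beta-x^*)}\exp\bigl(-z\lambda^\top y+\alpha^\top\Sigma^{-1}y-\tfrac12y^\top\Sigma^{-1}y\bigr)\,dy .
\]
Let $\ell$ be the number of indices with $\lambda_i>0$. For these indices $y_i\ge0$, and we replace $y_i$ by $y_i/z$. By dominated convergence, $z^\ell$ times the integral has a finite positive limit.
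\end{proof}

We use the following facts about sets definable in an o-minimal expansion of the real field (van den Dries, 1998, Chapters 3 and 4). They are Borel sets. The number of connected components is bounded in a definable family. A definable map does not increase dimension, and it preserves dimension if its fibers are finite. A definable subset of $\R^d$ of dimension less than $d$ is Lebesgue null.

\begin{lemma}\label{omin}
The functions $\Phi_1,\dots,\Phi_4$ of $(x,\Sigma)$ are definable in one o-minimal expansion of the real field.
\end{lemma}

\begin{proof}
Speissegger (1999) constructs an o-minimal expansion with the following property. If $U$ is connected, open and definable, and a $C^1$ function $f$ on $U$ satisfies $\nabla f(x)=F(x,f(x))$ with $F$ definable and $C^1$ on $U\times\R$, then $f$ is definable. Thus $\exp$ is definable. On the convex set where $\Sigma$ is nonsingular, \eqref{plackett} expresses $\nabla\Phi_d$ through $\exp$, $\Phi_{d-1}$, $\Phi_{d-2}$ and semialgebraic functions. So $\Phi_d$ is definable there by induction, and hence so is its continuous extension.
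\end{proof}

\section{A Factorization Argument}

Fix $t\in\R$ and put $\nu=\Phi(t)$. For $\rho\in[-1,1]$ let $G_\rho(z)=\Phi_2(z,t;\rho)$. If $|\rho|<1$, then
\[
G_\rho'(z)=\phi(z)\Phi(a-bz),\qquad \sigma=\sqrt{1-\rho^2},\quad a=t/\sigma,\quad b=\rho/\sigma .
\]
For every $\rho$, the function $G_\rho$ maps an open interval strictly increasingly onto $(0,\nu)$. On that interval it agrees with an entire function $H_\rho$ of finite order, namely
\[
H_\rho=G_\rho\quad(|\rho|<1),\qquad H_1=\Phi,\qquad H_{-1}=\Phi-\Phi(-t).
\]
We have $H_{-\rho}(z)=\nu-H_\rho(-z)$. Write $\rho_\pm=\max(\pm\rho,0)$. As $z\to\infty$, Mills' ratio gives
\begin{align}
\log\{\nu-G_\rho(z)\}&\sim-\frac{z^2}{2(1-\rho_+^2)},\quad \log G_\rho(-z)\sim-\frac{z^2}{2(1-\rho_-^2)}&&(|\rho|<1),\label{rough}\\
\log\{\nu-G_\rho(z)\}&=-\tfrac12\{z^2+(a-bz)^2\}-2\log z+O(1)&&(0<\rho<1).\label{fine}
\end{align}
We also use three classical results.
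\begin{itemize}
\item \emph{Complex Mills' ratio.} $\Phi(-w)=\{1+o(1)\}\phi(w)/w$ as $|w|\to\infty$, uniformly in $\re w\ge0$.
\item \emph{P\'olya (1926).} If $u$ is entire and nonconstant, $f$ is entire and transcendental, and $u\circ f$ has finite order, then $f$ has finite order and $u$ has order zero.
\item \emph{Wiman's theorem} (Boas, 1954, Chapter 3). A nonconstant entire function $u$ of order less than $1/2$ has $\limsup_{r\to\infty}\min_{|x|=r}|u(x)|=\infty$.
\end{itemize}
The use of critical values below follows a familiar method in the factorization theory of entire functions (Ozawa, 1975).

\begin{lemma}\label{factor}
Let $\rho\in[-1,1]$, and let $u,f$ be entire.
\begin{itemize}
\item[(i)] If $H_\rho=u\circ f$ and $f$ is a polynomial, then $f$ is affine.
\item[(ii)] If $H_\rho=u\circ f$ and $f$ is transcendental, then $u$ has order zero and $f$ takes every complex value infinitely often.
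\item[(iii)] If $H_\rho$ takes one value $\tau$ at infinitely many critical points, then $(\rho,\tau)$ is $(2^{-1/2},\frac12)$ or $(-2^{-1/2},0)$.
\end{itemize}
\end{lemma}

\begin{proof}
In the two sectors $|\arg(\pm z)|\le\pi/5$ the derivative $H_\rho'$ has Gaussian decay. So $H_\rho$ tends there to the two distinct limits $H_\rho(\pm\infty)$.

(i) Suppose $f$ has degree $d\ge2$. Choose a $d$th root of unity $\zeta$ with $|\arg(-\zeta)|\le\pi/3$. Near infinity there is a holomorphic $\eta(z)=\zeta z+O(1)$ with $f\circ\eta=f$, and hence $H_\rho\circ\eta=H_\rho$. Let $z\to\infty$ along the ray $\arg z=-\frac12\arg(-\zeta)$. Then $z$ and $\eta(z)$ eventually lie in different sectors, so the two limits coincide. This is a contradiction.

(ii) By P\'olya's theorem, $u$ has order zero and $f$ has finite order. Since $H_\rho$ is bounded on $\R$, Wiman's theorem gives arbitrarily large circles that the connected set $f(\R)$ cannot meet. Hence $f$ is bounded on $\R$. Its cluster sets at $\pm\infty$ are connected and lie in the discrete sets $u^{-1}\{H_\rho(\pm\infty)\}$. Thus $f$ has distinct finite limits at $+\infty$ and $-\infty$.

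If $f$ took a value $x_0$ only finitely often, Hadamard's theorem would give $f=x_0+Pe^Q$ with polynomials $P,Q$ and $Q$ nonconstant. A finite limit of $Pe^Q$ along a real half-line must be zero. Indeed, a nonzero limit forces $P$ and $\re Q$ to be constant on $\R$, and then $e^Q$ oscillates. So both limits of $f$ would equal $x_0$, a contradiction.

(iii) There are no critical points if $\rho\in\{0,\pm1\}$. By reflection we may assume $0<\rho<1$, so $b>0$. Let $z\to\infty$ through critical points and put $w=a-bz$. Then $\Phi(w)=0$ and $\Phi(-w)=1$. By Mills' ratio, $\Phi$ has no large zeros with $\re w\le0$. So eventually $\re w>0$, and $\phi(w)/w\to1$. It follows that
\[
\re(w^2)=-2\log|w|+O(1),\qquad \re w\sim|w|/\sqrt2,\qquad \re z\sim-|z|/\sqrt2 .
\]
Integrate $H_\rho'$ along a horizontal half-line, and apply Mills' ratio uniformly in $x\ge0$:
\begin{align*}
H_\rho(z)&=\Phi(z)-\int_0^\infty\phi(z-x)\Phi(-w-bx)\,dx\\
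&=\Phi(z)-\phi(z)\int_0^\infty e^{-(bw-z)x-(1+b^2)x^2/2}\,\frac{w\{1+o(1)\}}{w+bx}\,dx .
\end{align*}
Here $|w/(w+bx)|\le1$, and $bw-z=ab-(1+b^2)z$ has real part comparable to its modulus. After rescaling $x$ by $|bw-z|$, dominated convergence shows that the last integral is $\{1+o(1)\}/(bw-z)$. Therefore
\[
H_\rho(z)=\frac{\phi(z)}{-z}\Bigl\{\frac{b^2}{1+b^2}+o(1)\Bigr\}.
\]
In particular $H_\rho(z)\ne0$ eventually. Since $z^2=(w-a)^2/b^2$,
\[
\log|H_\rho(z)|=ab^{-2}\re w+(b^{-2}-1)\log|w|+O(1).
\]
This tends to $+\infty$ or $-\infty$ unless $a=0$ and $b=1$. In that case $\rho=2^{-1/2}$ and $H_\rho(z)=\{1-\Phi(-z)^2\}/2$, whose only critical value is $1/2$.
\end{proof}

\begin{proposition}\label{entire}
Let $\rho\in(-1,1)$ and $\tilde\rho\in[-1,1]$ be distinct. Let $A,\tilde A$ be entire functions with $A\circ G_\rho^{-1}=\tilde A\circ G_{\tilde\rho}^{-1}$ on an open subinterval of $(0,\nu)$. Then this common function is the restriction of an entire function.
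\end{proposition}

\begin{proof}
Put $h=G_{\tilde\rho}^{-1}\circ G_\rho$. Near some real point $z_0$, the map $h$ is holomorphic and $(H_\rho,A)=(H_{\tilde\rho},\tilde A)\circ h$.

We first construct a common parametrization; compare Eremenko and Rubel (1996). Let $S$ be the set of irreducible germs of analytic curves in $\C^2$. Each germ has an injective parametrization by a disc, unique up to a conformal change of parameter. With these charts each component of $S$ is a Riemann surface, the classical analytic configuration. The projection $S\to\C^2$ is holomorphic and nonconstant on every component, and every nonconstant holomorphic map $\C\to\C^2$ lifts holomorphically to $S$.

The lifts of $(H_\rho,A)$ and $(H_{\tilde\rho},\tilde A)$ send $z_0$ and $h(z_0)$ to the same germ, so they map into one component. That component is not compact, and it receives a nonconstant holomorphic map from $\C$. By uniformization and Liouville's theorem, its universal cover is $\C$. Lifting once more gives entire functions $u,v,f,\tilde f$ with
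\[
(H_\rho,A)=(u,v)\circ f,\qquad (H_{\tilde\rho},\tilde A)=(u,v)\circ\tilde f,\qquad f=\tilde f\circ h\ \text{ near }z_0 .
\]
If $u$ is affine, then $A=v\circ u^{-1}\circ H_\rho$ and we are done. Suppose $u$ is not affine. We show that then $\rho=\tilde\rho$.

Suppose first that one of $f,\tilde f$ is a polynomial. It is affine by Lemma \ref{factor}(i), so $u$ is bounded on a line and has positive order by Wiman's theorem. By Lemma \ref{factor}(ii) and (i), the other is affine too. Hence $h(z)=\lambda z+\mu$ with $\lambda>0$ and $\mu$ real, and $H_\rho(z)=H_{\tilde\rho}(\lambda z+\mu)$ identically. Comparing ranges on $\R$ gives $|\tilde\rho|<1$. By \eqref{rough}, the ratio $(1-\rho_+^2)/(1-\rho_-^2)$ is the same at $\rho$ and $\tilde\rho$. This ratio is strictly decreasing in $\rho$, so $\rho=\tilde\rho$.

Suppose instead that $f$ and $\tilde f$ are both transcendental. Then $u'$ is nonconstant and of order zero, so it has a zero $x_0$. Both $f$ and $\tilde f$ take the value $x_0$ infinitely often. Hence both $H_\rho$ and $H_{\tilde\rho}$ take the value $u(x_0)$ at infinitely many critical points. Lemma \ref{factor}(iii) gives $\rho=\tilde\rho$.
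\end{proof}

\section{Information from a Second Variable}

Fix $j\in J$ and $k\ne j$, and write $(Z,W,t,\rho)$ for $(Z_j,W_j,t_j,\rho_j)$. We compare the true, nonsingular law $P$ of $(V_j,V_k)$ with a possibly singular competitor $\tilde P$. The two share $t_j$, and also $t_k$ if $k\in J$. \emph{Throughout this section $\rho\ne\tilde\rho$.}

Let $E$ be an event given by finite upper bounds on coordinates of $V_k$. A bound on $Z_k$ may differ under the two laws. The \emph{curve} of $E$ is
\[
\Psi_E(x)=P\{Z\le G_\rho^{-1}(x),\ W\le t,\ E\},\qquad0<x<\nu,
\]
and $\tilde\Psi_E$ is defined in the same way under $\tilde P$. We say that the curves \emph{overlap} if they agree on an open interval. In that case Lemma \ref{piece} and Proposition \ref{entire} show that they agree with an entire function on a smaller interval. Let $\psi$ be the derivative of that function. Differentiating gives
\begin{equation}\label{star}
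P(E\mid Z=z,\ W\le t)=\psi\{H_\rho(z)\}.
\end{equation}
Under $P$ this holds for all real $z$, by analytic continuation. In particular $0<\psi<1$ on $(0,\nu)$. Under $\tilde P$ it holds, with the same $\psi$, for almost every $z$ in some interval. To \emph{reflect} means to replace $Z$ by $-Z$ under both laws. This changes the signs of $\rho$ and $\tilde\rho$ and replaces $\psi(x)$ by $\psi(\nu-x)$.

For a coordinate $X$ of $V_k$ we write, under either law,
\[
X=\gamma Z+\delta W+N,
\]
where $N$ is independent of $(Z,W)$, and we take $\delta=0$ if $Z=\pm W$. For the events used below, $P(E\mid Z,W)=\chi(\gamma Z+\delta W)$ with $\chi$ nonincreasing and $\chi(\infty)=0$.

\begin{lemma}\label{end}
Work under either law. Suppose its correlation $\rho$ lies in $[0,1)$ and \eqref{star} holds for almost all large $z$.
\begin{itemize}
\item[(i)] If $\gamma>0$ then $\psi(\nu)=0$. If $\gamma<0$ then $\psi(\nu)=\chi(-\infty)$.
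\item[(ii)] If $\gamma=0$, $\rho>0$, and $\chi$ is $C^2$ with $\chi'<0$ and $\chi''$ bounded, then $\delta=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $Z=z$ and $W\le t$, the variable $t-W$ has density proportional to
\[
\exp\{-x(\rho z-t)/\sigma^2-x^2/(2\sigma^2)\},\qquad x>0.
\]
These laws are tight as $z\to\infty$, which gives (i). If $\rho>0$, their means are asymptotic to $\sigma^2/(\rho z)$ and their second moments are $O(z^{-2})$. In (ii), the left side of \eqref{star} is therefore $\chi(\delta t)-\delta\chi'(\delta t)\sigma^2/(\rho z)+o(1/z)$. The right side is $\psi(\nu)+o(1/z)$ by \eqref{rough}. Hence $\delta=0$.
\end{proof}

\begin{proposition}\label{one}
Let $X$ be a coordinate of $V_k$ and $E=\{X\le c\}$. Suppose that $c$ and $\omega=\Cov(W,X)$ are the same under both laws, and that the curves of $E$ overlap. Then $X$ is uncorrelated with $(Z,W)$ under both laws.
\end{proposition}

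\begin{proof}
It suffices to show that $\psi$ is constant and $\omega=0$. For then both curves equal $x\Phi(c)$ on an interval. This is the value they would have if $\Cov(Z,X)$ were zero, so Lemma \ref{mono} gives $\Cov(Z,X)=0$ under both laws.

\emph{Case 1: one of the laws has $0<|\Cov(Z,W)|<1$.} Work under that law, drop any tildes, and reflect so that $\rho>0$. Put
\[
g_1(z)=P(X\le c,W\le t\mid Z=z),\qquad g_2(z)=P(X>c,W\le t\mid Z=z),
\]
and $\psi_1=\psi$, $\psi_2=1-\psi$. Almost everywhere on an interval,
\begin{equation}\label{gi}
g_i(z)=\Phi(a-bz)\,\psi_i\{G_\rho(z)\},\qquad i=1,2 .
\end{equation}
The entire function $\psi_i$ vanishes at $\nu$ to some integer order $m_i\ge0$. By \eqref{fine}, as $z\to\infty$ the logarithm of the right side of \eqref{gi} equals
\begin{equation}\label{order}
\text{a polynomial in }z\ -\ (1+2m_i)\log z+O(1).
\end{equation}

Suppose $N=0$. Since $0<\psi<1$, we have $\delta\ne0$ and $(c-\gamma z)/\delta<t$ on the interval. One of the $g_i$ therefore equals $P\{W\le(c-\gamma z)/\delta\mid Z=z\}$ there, which has the form $\Phi(a_1-b_1z)$. With this expression on the left, \eqref{gi} extends to all real $z$. Comparing \eqref{order} with Lemma \ref{tail} for $d=1$ gives $m_i=0$. Thus $\Phi(a_1-b_1z)/\Phi(a-bz)$ has a finite positive limit, which forces $(a_1,b_1)=(a,b)$ because $b>0$. Then $\psi_i\equiv1$, a contradiction.

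So $N\ne0$, and each $g_i$ is a nonsingular bivariate orthant probability with arguments affine in $z$. Again \eqref{gi} extends to all real $z$. Lemma \ref{tail} for $d=2$ gives $1+2m_i\le2$, so $m_1=m_2=0$ and $\psi(\nu)\notin\{0,1\}$. Lemma \ref{end} now gives $\gamma=0$ and then $\delta=0$. Hence $\psi$ is constant and $\omega=0$.

\emph{Case 2: $\rho=0$ and $|\tilde\rho|=1$.} Reflect so that $\tilde\rho=1$. We have $|\omega|<1$ because $P$ is nonsingular. Under $\tilde P$, \eqref{star} reads
\[
\Phi\bigl\{(c-\omega z)/\sqrt{1-\omega^2}\bigr\}=\psi\{\Phi(z)\},
\]
and this extends to all real $z$. Taking $z=t$ gives $0<\psi(\nu)<1$. Under $P$, Lemma \ref{end}(i) then gives $\gamma=0$. As $\rho=0$, \eqref{star} shows that $\psi$ is constant. The display then gives $\omega=0$.
\end{proof}

\begin{proposition}\label{two}
Let $k\in J$ and $s_k\ge2$, and let $W_k$ be uncorrelated with $(Z,W)$ under both laws. Put $E_i=\{Z_k\le c_k^i,\ W_k\le t_k\}$ for $i=1,2$. Suppose that the curves of each $E_i$ overlap, and that the two laws assign equal probabilities to $E_1$ and equal probabilities to $E_1\cap\{W\le t\}$. Then $Z_k$ is uncorrelated with $(Z,W)$ under $P$.
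\end{proposition}

\begin{proof}
Take $X=Z_k$, and write $c_i=c_k^i$ and $\nu_k=\Phi(t_k)$. Under either law $(N,W_k)$ is independent of $(Z,W)$. So $E_i$ has
\[
\chi_i(x)=P(N\le c_i-x,\ W_k\le t_k),\qquad\chi_i(-\infty)=\nu_k.
\]
Let $\psi_i$ be the entire function in \eqref{star} for $E_i$. It satisfies $0<\psi_i<\nu_k$ on $(0,\nu)$.

\emph{Step 1: $\gamma=0$ under $P$.} Reflect so that $\rho\ge0$, and suppose $\gamma\ne0$. For this step we may assume $\gamma>0$: otherwise replace $X,c_i,\psi_i$ by $-X,-c_i,\nu_k-\psi_i$ and exchange the two indices. Put
\[
\Lambda(z,c)=\log P(X\le c,\ W_k\le t_k\mid Z=z,\ W\le t).
\]
By Lemma \ref{end}(i), $\psi_i$ vanishes at $\nu$ to some order $m_i\ge1$. So $\Lambda(z,c_i)\sim-m_iz^2/(2\sigma^2)$ as $z\to\infty$, by \eqref{rough}. By Lemma \ref{tail}, the coefficient of $z^2$ does not depend on $c_i$. Hence $m_1=m_2$, and \eqref{star} shows that $\Lambda(z,c_2)-\Lambda(z,c_1)$ stays bounded. The function $\Lambda(z,\cdot)$ is concave, since marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Therefore
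\[
\Lambda(z,2\gamma z)\le\Lambda(z,c_2)+O(z)\to-\infty .
\]
But $X/z\to\gamma$ in conditional probability, so $\Lambda(z,2\gamma z)\to\log\nu_k$. This contradiction shows that $\gamma=0$.

If $\rho\ne0$, Lemma \ref{end}(ii) gives $\delta=0$ and the proof is complete. Assume from now on that $\rho=0$. Then $\psi_1$ is a constant in $(0,\nu_k)$.

\emph{Step 2: $\gamma=\delta=0$ under $\tilde P$.} In this step we work under $\tilde P$, drop the tildes, and reflect so that its correlation $\rho$ is positive.

If $\rho=1$, then $\delta=0$ and $\chi_1(\gamma z)=\psi_1$ almost everywhere on an interval. The law of $N$ given $W_k\le t_k$ has connected support, so $\chi_1$ takes the value $\psi_1$ at most once. Hence $\gamma=0$.

If $\rho<1$, then $(Z,W,W_k)$ is nonsingular. The only possible linear relation among the four coordinates has the form $X=\gamma Z+\delta W+\eta W_k$. By Lemma \ref{piece} and analytic continuation, \eqref{star} holds almost everywhere on a half-line, and on all of $\R$ if $\gamma=0$. If the half-line is unbounded above, then $\gamma=0$ by Lemma \ref{end}(i). So in every case \eqref{star} holds for almost all sufficiently negative $z$. With $r=\gamma+\delta\rho$, it reads
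\[
\int_{-\infty}^{a-bz}\chi_1(rz+\delta\sigma y)\phi(y)\,dy=\psi_1\,\Phi(a-bz).
\]
Let $z\to-\infty$. The right side tends to $\psi_1$, while the left side tends to $0$ or $\nu_k$ unless $r=0$. So $r=0$. Differentiating now gives $\chi_1(\delta\sigma y)=\psi_1$ for almost all large $y$. Hence $\delta=0$, and so $\gamma=0$.

\emph{Step 3: $\delta=0$ under $P$.} By Step 2, the events $E_1$ and $\{W\le t\}$ are independent under $\tilde P$. By hypothesis they are then independent under $P$. By Step 1 this means $\Cov\{\chi_1(\delta W),1(W\le t)\}=0$ under $P$. Under $P$ the function $\chi_1$ is strictly decreasing, so $\delta=0$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem \ref{ident}}

The following probabilities are sums of cell probabilities. Constraints on $W_j$ are omitted when $j\notin J$, and likewise for $k$.
\begin{equation}\label{list}
\begin{array}{ll}
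\text{probability}&\text{parameter}\\\hline
P(W_j\le t_j)&t_j\\
P(Z_j\le c_j^q,\ W_j\le t_j),\quad c_j^q\text{ known}&\rho_j\\
P(Z_j\le c_j^q,\ W_j\le t_j),\quad c_j^q\text{ unknown}&c_j^q\\
P(W_j\le t_j,\ W_k\le t_k)&\Cov(W_j,W_k)\\
P(Z_j\le c_j^1,\ W_j\le t_j,\ W_k\le t_k)&\Cov(Z_j,W_k)\\
P(Z_j\le c_j^1,\ W_j\le t_j,\ Z_k\le c_k^1,\ W_k\le t_k)&\Cov(Z_j,Z_k)
\end{array}
\end{equation}
Consider competitors in $\bar\Xi$ that reproduce the true table. All cells have positive probability, so their thresholds are finite and strictly ordered. Once $\tilde\rho_j$ is given for each unanchored $j$, each row of \eqref{list} determines its parameter from the earlier rows. This follows from Lemma \ref{mono} for the correlations, and from the invertibility of $\Phi$ and $G_{\tilde\rho_j}$ for the thresholds. It therefore suffices to prove that $\tilde\rho_j=\rho_j$ for each unanchored $j$.

Fix such a $j$ and take $k$ from condition (L). Let $\mathcal E$ consist of the event $\{W_k\le t_k\}$ under (L1), the event $\{Z_k\le c_k^1\}$ under (L2), and the three events $\{W_k\le t_k\},E_1,E_2$ under (L3). By the \emph{reduced table} we mean the two-way table of variables $j$ and $k$ in which $Y_j$ is cut only at $y_j^1$. We claim:
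\begin{quote}
$(\dagger)$ If a competitor reproduces the reduced table and $\tilde\rho_j\ne\rho_j$, then the curves of some $E\in\mathcal E$ do not overlap.
\end{quote}
Under (L1) and (L2), the reduced table determines the quantities $c$ and $\omega$ of Proposition \ref{one}, by Lemma \ref{mono}. Overlap would then contradict (L1) or (L2). Under (L3), suppose the curves overlap for all three events. Proposition \ref{one} shows that $W_k$ is uncorrelated with $V_j$ under both laws. Proposition \ref{two} then contradicts (L3). This proves $(\dagger)$.

(a) Let the correlation matrices of $(V_j,V_k)$ and the thresholds vary under both laws. By Lemma \ref{omin}, the sets $\{x:\Psi_E(x)=\tilde\Psi_E(x)\}$ form a definable family of subsets of $\R$. So there is an absolute constant $K$ such that each of them has fewer than $K$ components. Curves that do not overlap therefore meet in fewer than $K$ points.

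If a competitor reproduces the whole table, then the curves of every $E\in\mathcal E$ meet at the $s_j$ distinct points
\[
x_q=G_{\rho_j}(c_j^q)=G_{\tilde\rho_j}(\tilde c_j^q),\qquad q=1,\dots,s_j .
\]
When $s_j\ge K$, $(\dagger)$ forces $\tilde\rho_j=\rho_j$.

(b) We use a dimension count of the kind in Sontag (2002). Fix $\theta_0$, $c_j^1$ and the thresholds of all variables other than $j$. Let $\mathcal B$ be the set of parameters of the reduced table that reproduce it and have $\tilde\rho_j\neq\rho_j$. This set is definable. By \eqref{list}, each of its elements is determined by $(\tilde\rho_j,\tilde\rho_k)$, or by $\tilde\rho_j$ alone if $k\notin J$. Hence $\dim\mathcal B\le2$.

Consider the set of $(\beta,x_2,x_3,x_4)\in\mathcal B\times(0,\nu)^3$ such that, for the competitor $\beta$, the curves of every $E\in\mathcal E$ meet at $x_2,x_3,x_4$. By $(\dagger)$ it has finite fibers over $\mathcal B$, so its dimension is at most two. Its projection to $(x_2,x_3,x_4)$ is therefore Lebesgue null. Since $G_{\rho_j}$ is a diffeomorphism, for almost every $(c_j^2,c_j^3,c_j^4)$ each competitor reproducing the whole table has $\tilde\rho_j=\rho_j$. The exceptional set is definable jointly in all parameters, hence Borel. Fubini's theorem and a union over $j$ complete the proof.

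(c) Replace $\rho_j$ by $\tilde\rho\in(-1,1)$. The matrix stays nonsingular because $V_j$ is uncorrelated with the other coordinates. Replace $F_j$ by
\[
\tilde F_j=\Phi\circ G_{\tilde\rho}^{-1}\circ G_{\rho_j}\circ\Phi^{-1}\circ F_j .
\]
This is $F_j$ followed by an increasing homeomorphism of $[0,1]$, so it is a distribution function. The probability $P(Y_j\le y,R_j=0)$ is unchanged for every $y$. Under both models the observed data on variable $j$ are independent of the rest, so the joint laws agree. \qed

\subsection{Proof of Theorem \ref{post}}

Take $n$ large enough that all cells are occupied, and let $n_m=n\hat\pi_m$. For $S\subseteq\Xi$ put
\[
Q_n(\theta,S)=\frac{n!}{\prod_mn_m!}\,P_\theta\{D_n,\ (\theta,c^*)\in S\},
\]
so that $\Pi_n(S)=\int Q_n(\theta,S)\,d\Pi\big/\int Q_n(\theta,\Xi)\,d\Pi$.

A latent sample is compatible with at most one assignment of individuals to cells having counts $(n_m)$. Indeed, the $W_j$ determine who is missing, and the bin totals and the order of the $Z_j$ then determine the bins. By exchangeability, $Q_n(\theta,S)$ is thus at most the $P_\theta$-probability that the latent sample has cell frequencies $\hat\bpi$ when cut at some $c$ with $(\theta,c)\in S$. Cells are rectangles in $\R^d$, where $d=p+|J|$. The Vapnik--Chervonenkis inequality (Devroye, Gy\"orfi and Lugosi, 1996, Theorem 12.5) gives
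\begin{equation}\label{upper}
Q_n(\theta,S)\le8(n+1)^{2d}e^{-nx^2/32}\qquad\text{if }\inf_{\xi\in S}\|\bpi(\xi)-\hat\bpi\|_\infty\ge x .
\end{equation}
In the other direction, $Q_n(\theta,\Xi)$ is at least the multinomial probability of $(n_m)$ under $\bpi(\theta,c_0)$. By the method of types (Cover and Thomas, 2006, Theorem 11.1.4),
\begin{equation}\label{lower}
Q_n(\theta,\Xi)\ge(n+1)^{-M}\exp\bigl[-n\,{\rm KL}\{\hat\bpi\,\|\,\bpi(\theta,c_0)\}\bigr].
\end{equation}
Put $\epsilon_n=(\log n/n)^{1/2}$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $\|\hat\bpi-\bpi(\xi_0)\|_\infty\le\epsilon_n$ for all large $n$. We work on this event.

(a) Let $U$ be an open neighborhood of $\xi_0$. By identification and compactness, $\|\bpi(\xi)-\bpi(\xi_0)\|_\infty\ge2x$ on $\bar\Xi\setminus U$ for some $x>0$. So \eqref{upper} eventually applies to $S=\Xi\setminus U$. On a small neighborhood of $\theta_0$, which has positive prior mass, the divergence in \eqref{lower} is eventually at most $x^2/64$. Hence $\Pi_n(\Xi\setminus U)\to0$.

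(b) For $\|\theta-\theta_0\|\le\epsilon_n$, the divergence in \eqref{lower} is $O(\epsilon_n^2)$. So $\int Q_n(\theta,\Xi)\,d\Pi\ge n^{-B_1}$ for some constant $B_1$. By \eqref{upper}, for $B_2$ large enough,
\[
\Pi_n\{\|\bpi(\xi)-\bpi(\xi_0)\|_\infty>B_2\epsilon_n\}\to0 .
\]
By the \L ojasiewicz inequality, a nonnegative real analytic function with an isolated zero is bounded below, near that zero, by a positive multiple of a power of the distance to it (Bierstone and Milman, 1988, Section 6). Apply this to $\|\bpi(\xi)-\bpi(\xi_0)\|^2$. Together with compactness, it gives $\kappa\ge1$ and $B_3>0$ with
\[
\|\bpi(\xi)-\bpi(\xi_0)\|_\infty\ge B_3\min(1,\|\xi-\xi_0\|)^\kappa,\qquad\xi\in\Xi .
\]
This proves (b). The matrix $I_0$ is nonsingular exactly when the Jacobian of $\bpi$ has full column rank at $\xi_0$, and then we may take $\kappa=1$.

(c) By (b), we may restrict to the ball $\|\xi-\xi_0\|\le B\epsilon_n$ with $B$ large. Let $L$ be the number of unknown thresholds, indexed by $e$, and let $m(i)$ be the cell of individual $i$. For a set $T$ of unknown thresholds that bound cell $m$ from above, let $\pi_m^T(\xi)$ be the integral of the latent density over the corresponding face of that cell. In particular $\pi_m^\emptyset=\pi_m$.

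Split $D_n$ according to the individual $i_e$ who attains each maximum $c_e^*$. This shows that the density of $c^*$ on $D_n$ is
\[
\sum_{(i_e)}\ \prod_{i=1}^n\pi_{m(i)}^{\{e:\,i_e=i\}}(\xi),
\]
where $i_e$ ranges over the individuals in the bin just below $e$. The ratios $\pi_m^T/\pi_m$ are bounded near $\xi_0$, and only $O(n^{L-1})$ choices use an individual more than once. The density therefore equals
\[
\prod_m\pi_m(\xi)^{n_m}\cdot n^L\Bigl\{\prod_e\sum_{m\text{ below }e}\hat\pi_m\frac{\pi_m^{\{e\}}(\xi)}{\pi_m(\xi)}+O(n^{-1})\Bigr\},
\]
where the inner sum is over the cells bounded above by $e$. Uniformly on the ball, the factor in braces converges to a positive constant, and so does the prior density. (If $L=0$, the factor is one.) Hence the posterior density on the ball is proportional to $\{1+o(1)\}\prod_m\pi_m(\xi)^{n_m}$.

Taylor's theorem gives, uniformly on the ball,
\[
\sum_mn_m\log\pi_m(\xi)=\text{const}-\tfrac n2(\xi-\hat\xi_n)^\top I_0(\xi-\hat\xi_n)+O(n\epsilon_n^3),
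\]
and $n\epsilon_n^3\to0$. Since $\hat\xi_n-\xi_0=O(\epsilon_n)$, the law $\mathcal N(\hat\xi_n,n^{-1}I_0^{-1})$ also gives the ball probability tending to one when $B$ is large. Convergence in total variation follows.

\emph{Nonsingularity.} Suppose no variable is unanchored. Select one probability from \eqref{list} for each coordinate of $\xi$, in the listed order. The Jacobian of these probabilities is triangular, and its diagonal is positive by \eqref{plackett}. They are linear functions of $\bpi$, so the Jacobian of $\bpi$ has full column rank everywhere.

Now let $p\ge2$, with $s_j\ge4$ for each unanchored $j$. Condition (L) holds for almost every $\theta$, so almost every $\xi$ is identified by Theorem \ref{ident}(b) and Fubini's theorem. The Jacobian of $\bpi$ attains its maximal rank on a nonempty open set. If that rank were not full, the constant rank theorem would show that no point of this set is identified. So $\det I$ is a real analytic function that is not identically zero on the connected set $\Xi$, and its zero set is null. \qed

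\subsection{Proof of Theorem \ref{rank}}

We follow the testing argument of Schwartz (1965). Give each variable $\max(K,2)$ arbitrary increasing thresholds, collected in $c_0$, and treat all of them as unknown. By Theorem \ref{ident}(a), $\xi_0=(\theta_0,c_0)$ is identified. For an open neighborhood $U$ of $\theta_0$ there is therefore an $x>0$ such that $\|\bpi(\xi)-\bpi(\xi_0)\|_\infty\ge2x$ whenever $\xi=(\theta,c)\in\bar\Xi$ and $\theta\notin U$.

Put $x_j^q=P_{\theta_0}(Z_j\le c_{0j}^q,R_j=0)$. Cut variable $j$ just after its $\lfloor nx_j^q\rfloor$ smallest observed values, or after all of them if there are fewer. The resulting vector of cell frequencies $\check\bpi$ is a function of $T_n$. Under $\theta_0$, almost surely only $o(n)$ individuals change cell when these cuts replace $c_0$. Hence the event
\[
A_n=\{\|\check\bpi-\bpi(\xi_0)\|_\infty\le x\}
\]
almost surely holds for all large $n$. Under any $\theta$, the vector $\check\bpi$ is the empirical table of the latent sample at some weakly ordered thresholds. As in \eqref{upper}, there is a $b>0$ with $\sup_{\theta\notin U}P_\theta(A_n)\le e^{-4bn}$ for large $n$.

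Let $\ell_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$ based on $T_n$. Fubini's theorem gives $E_{\theta_0}\{1_{A_n}\int_{U^c}\ell_n\,d\Pi\}\le e^{-4bn}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{num}
\int_{U^c}\ell_n\,d\Pi\le e^{-3bn}\quad\text{for all large }n.
\end{equation}

For the denominator, let $X_i$ be the latent vector of individual $i$ with each $W_j$ replaced by $W_j-t_j$, and let $f_\theta$ be its normal density. Then $T_n$ is a fixed function of $X_1,\dots,X_n$, so
\[
\ell_n(\theta)=E_{\theta_0}\Bigl\{\prod_i(f_\theta/f_{\theta_0})(X_i)\Bigm| T_n\Bigr\}.
\]
Choose a compact neighborhood $U_0\subset\Theta$ of $\theta_0$ on which ${\rm KL}(f_{\theta_0}\|f_\theta)\le b$, and put $g=\int\log(f_\theta/f_{\theta_0})\,d\Pi(\theta\mid U_0)$. This is a polynomial of degree at most two, with $E_{\theta_0}g(X_1)\ge-b$. Jensen's inequality gives
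\[
\log\int\ell_n\,d\Pi(\cdot\mid U_0)\ge-bn+\Delta_n,\qquad
\Delta_n=E_{\theta_0}\Bigl[\sum_i\{g(X_i)-E_{\theta_0}g(X_i)\}\Bigm| T_n\Bigr].
\]
By the conditional Jensen inequality, $E_{\theta_0}\Delta_n^4=O(n^2)$, so $\Delta_n/n\to0$ almost surely. Hence eventually $\int\ell_n\,d\Pi\ge\Pi(U_0)e^{-2bn}$. Together with \eqref{num}, this gives $\Pi(U^c\mid T_n)\to0$ almost surely. \qed

\end{document}
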